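\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{loss}}

\title{Two-Round Arctic Auctions, Linear Fisher Markets, \\
and the Complexity of One Coin Toss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Arctic Auction when goods are sold in two rounds. Buyers are risk-neutral price takers with linear utilities. Money returned in the first round can be spent in the second, cash is the only asset, and the second-round supply is drawn from an explicitly listed distribution. If the supply is certain, an equilibrium is given by a rational convex program and can be found in strongly polynomial time.

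Our main result is that one toss of a fair coin, changing the supply of one good by an arbitrarily small fraction, makes approximate equilibrium PPAD-complete. We determine, up to constant factors, the accuracy at which this happens. Suppose no supply varies by more than a factor $1+\eta$, where $0<\eta\le 1$. In polynomial time one can clear all markets exactly while spending every dollar within a factor $1+\eta^2/15$ of optimally. One can also spend every dollar optimally while clearing the markets with relative error $\eta$. For an absolute constant $\gamma>0$, bringing the two errors down to $\gamma\eta^2$ and $\gamma\eta$ simultaneously is PPAD-complete. For two-round linear Fisher markets with exact clearing, the threshold is again $\Theta(\eta^2)$.
\end{abstract}

\section{Introduction}
\label{sec.intro}

This paper locates a limit to the tractability of two basic market models, the Arctic Auction and the linear Fisher market.

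In Klemperer's {\em Arctic Auction} \cite{Kle18}, each buyer has a budget and linear utilities, and her money is returned if prices are too high. Vazirani \cite{Vaz25} showed that the equilibrium is the solution of a {\em rational convex program (RCP)} \cite{Vaz12} and gave a combinatorial polynomial-time algorithm. He traced these properties to the fact that a buyer's limit price for a good equals her utility for it, and he asked how much further they extend. Subsequent work has extended them on the seller's side \cite{GLV26, BKL26}.

Limit prices equal utilities because a returned dollar is worth exactly one unit of utility. We ask what happens when the dollar can be used in a later auction whose supply is not yet known. We show that an arbitrarily small amount of uncertainty makes the equilibrium PPAD-hard to compute, and we give algorithms whose errors match the hardness up to constant factors.

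\subsection{Running the Auction in Two Rounds}
\label{sec.two}

Some goods are sold today. A {\em supply scenario} is then drawn from a known distribution, and the other goods are sold tomorrow. Buyers bring to the second auction the money returned by the first. They take prices as given and know what the prices will be in each scenario. This is Radner's equilibrium \cite{Rad72}, with linear utilities and with cash as the only asset.

If buyer $i$ expects a dollar to yield utility $V_i$ tomorrow, her limit price for good $j$ today is $u_{ij}/V_i$. Each round is therefore an ordinary Arctic Auction. The two rounds are linked because $V_i$ depends on tomorrow's prices, which depend on what everyone saves.

We measure uncertainty by the {\em spread} $\eta \le 1$: no supply varies across scenarios by more than a factor $1+\eta$. In an {\em $(\eps,\delta)$-equilibrium}, every dollar is used within a factor $1+\eps$ of optimally, and every market clears with relative error at most $\delta$. Theorems \ref{thm.alg} and \ref{thm.hard} give the following picture, where $\gamma>0$ is an absolute constant.

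\begin{center}
\begin{tabular}{l|l}
Accuracy & Finding an $(\eps,\delta)$-equilibrium \\ \hline
$\eps \ge \eta^2/15$ \ or \ $\delta \ge \eta$ & polynomial time \\
$0<\eps \le \gamma\eta^2$ \ and \ $\delta \le \gamma\eta$ & PPAD-complete
\end{tabular}
\end{center}

The algorithms allow any explicit list of scenarios. The hardness needs only two equally likely scenarios that differ in the supply of one good. It holds for every fixed $\eta$, and hence for constant $\eps$ and $\delta$. Theorem \ref{thm.Fisher} gives the $\Theta(\eta^2)$ threshold for two-round linear Fisher markets with exact clearing.

\subsection{Relationship between Uncertainty and Complexity}
\label{sec.why}

A saved dollar is worth the {\em arithmetic} mean of the buyer's bang per buck over the scenarios. If buyers used the {\em geometric} mean, the equilibrium would be the optimum of a convex program. Prices vary across scenarios by no more than supplies do, so the two means differ by a factor $1+O(\eta^2)$. This gives the main algorithm.

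The hardness proof must build a circuit from this second-order difference alone, since everything else in the market is governed by a convex potential. Our basic device is a pair of buyers who buy the same goods tomorrow but weigh the two scenarios slightly differently. If one of them saves a dollar more and the other a dollar less, tomorrow's prices do not move, but today's do. The pair can therefore pass a signal from tomorrow's prices to today's without disturbing the source.

The signal shrinks from $\Theta(\eta)$ to $\Theta(\eta^2)$ in this step. We restore it with $O(\log(1/\eta))$ stages, each of which doubles the price signal and halves the money behind it. Losing a further constant factor of money per stage would spoil the exponent $2$, so the stages are built to lose only a factor $1+O(\eta)$.

\section{Related Works}
\label{sec.related}

Equilibria of the linear Fisher market are captured by the Eisenberg--Gale program \cite{EG59}. They can be computed by the primal-dual algorithm of \cite{DPSV08}, and in strongly polynomial time \cite{Orl10}. Chen, Ye and Zhang \cite{CYZ07} gave the program for the quasi-linear case that is studied in \cite{Vaz25}. Garg, Taherijam and Vazirani \cite{GTV26} gave a strongly polynomial algorithm for the Arctic Auction. Stepwise increasing marginal costs were handled in polynomial time by \cite{GLV26} and in strongly polynomial time by \cite{BKL26}. All of these works concern one round with known supply conditions.

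Our convex program is a two-stage version of Shmyrev's program \cite{Shm09}; see also \cite{BDX11}, and \cite{CDG17} for quasi-linear buyers. Fisher markets with random supply are studied in \cite{GPK21}, where the benchmark equilibrium imposes budgets only in expectation and so remains convex. In our model budgets bind in every scenario. Infinite-horizon stochastic Fisher markets with savings are studied in \cite{GZG22} through an associated Stackelberg game.

Fisher markets are PPAD-hard under separable piecewise-linear concave utilities \cite{CT09, VY11}, even for constant error \cite{DFHM24b}. With linear values, hardness is known for pacing equilibria of second-price auctions \cite{CKK21}. We know of no earlier hardness result for competitive equilibrium with linear utilities in which the only added feature is saving under uncertainty.

We reduce from the Pure-Circuit problem of \cite{DFHM24a}, through a variant of the threshold games of \cite{PP21}. Fixing the prices of reference goods by means of auxiliary buyers is a standard device \cite{CT09, DFHM24b}, and our floor buyers are similar to the buyback bids of \cite{BKL26}. The pair of buyers and the amplifier described in Section \ref{sec.why} are, to our knowledge, new.

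\section{Preliminaries for Two-Round Arctic Auctions}
\label{sec.prelim}

\begin{definition}
\label{def.model}
A {\em two-round Arctic Auction} has a set $B$ of buyers with budgets $m_i>0$, disjoint sets $G_0$ and $G_1$ of first-round and second-round divisible goods, and a finite set $\Omega$ of {\em scenarios} with probabilities $\pi_\sigma>0$. Buyer $i$ has utility $u_{ij}\ge0$ per unit of good $j$, and every good is desired by some buyer.

{\em Market $0$} is the first round, in which $G_0$ is sold; we put $\pi_0=1$. For $\sigma\in\Omega$, {\em market $\sigma$} is the second round in scenario $\sigma$, in which $G_1$ is sold. The supply of good $j$ in market $\sigma$ is $q_j^\sigma>0$. The auction has {\em spread at most $\eta$} if
\[ q_j^\sigma\le(1+\eta)\,q_j^{\sigma'} \qquad \forall j\in G_1,\ \forall \sigma,\sigma'\in\Omega. \]
A {\em plan} $f$ consists of nonnegative spending $f_{ij}^\sigma$, {\em savings} $s_i$ and {\em refunds} $r_i^\sigma$ with
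\[ \sum_{j\in G_0} f_{ij}^0+s_i=m_i, \qquad \sum_{j\in G_1} f_{ij}^\sigma+r_i^\sigma=s_i \qquad \forall i\in B,\ \forall\sigma\in\Omega. \]
The money spent on good $j$ in market $\sigma$ is denoted by $y_j^\sigma=\sum_i f_{ij}^\sigma$.
\end{definition}

All parameters are rational and written in binary. Let $M=\sum_i m_i$ and $N=|G_0|+|G_1|+1$. The subscripts $\min$ and $\max$ denote the smallest and largest positive value of a parameter.

\begin{definition}
\label{def.bpb}
Fix positive prices $p_j^\sigma$. The {\em options} of buyer $i$ in market $\sigma\in\Omega$ are the goods $j\in G_1$, with {\em bang per buck (bpb)} $u_{ij}/p_j^\sigma$, and the refund, with bpb $1$. Let $\alpha_i^\sigma$ be the largest of these values. Her options in market $0$ are the goods $j\in G_0$, with bpb $u_{ij}/p_j^0$, and saving, with bpb
\[ V_i=\sum_{\sigma\in\Omega}\pi_\sigma\alpha_i^\sigma . \]
Let $\alpha_i^0$ be the largest of these values.
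\end{definition}

\begin{definition}
\label{def.eq}
Positive prices and a plan form an {\em $(\eps,\delta)$-equilibrium} if, in every market $\sigma\in\Omega\cup\{0\}$:
\begin{enumerate}
\item Every option on which buyer $i$ puts positive money has bpb at least $\alpha_i^\sigma/(1+\eps)$.
\item Every good $j$ satisfies $(1-\delta)\,p_j^\sigma q_j^\sigma\le y_j^\sigma\le(1+\delta)\,p_j^\sigma q_j^\sigma$.
\end{enumerate}
\end{definition}

\begin{note}
A $(0,0)$-equilibrium is exact: buyers maximize expected utility and all markets clear. The case $\eps=0$ is the usual notion of optimal bundles with approximate clearing. Condition 1 applies to every dollar; we make no hardness claim for the weaker requirement that only a buyer's total utility be nearly optimal. Since $\alpha_i^\sigma\ge1$, no buyer spends on a good that she does not desire.
\end{note}

Define $A=1+2N^2u_{\max}q_{\max}/m_{\min}$ and $\underline p=u_{\min}\pi_{\min}/(4A)$.

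\begin{lemma}
\label{lem.bounds}
Suppose positive prices and a plan satisfy Condition 1 with $\eps\le1$, and $y_j^\sigma\le2p_j^\sigma q_j^\sigma$ for all $j$ and $\sigma$. Then every price is at least $\underline p$.
\end{lemma}

\begin{proof}
A good or refund on which $i$ puts at least $m_i/N^2$ has bpb at most $A$. In market $0$, she puts at least $m_i/N$ on some option. If it is a good, then $\alpha_i^0\le2A$. If it is saving, then in each scenario she puts at least $m_i/N^2$ on some option. In that case $\alpha_i^\sigma\le2A$ for all $\sigma\in\Omega$, so $V_i\le 2A$ and $\alpha_i^0\le4A$.

In both cases, $\pi_\sigma u_{ij}/p_j^\sigma\le\alpha_i^0\le4A$ for every good $j$ of every market $\sigma$. Now choose a buyer $i$ who desires $j$.
\end{proof}

\begin{theorem}
\label{thm.member}
Finding an $(\eps,0)$-equilibrium, given a two-round Arctic Auction and a rational $\eps\in(0,1]$, is in PPAD. An exact equilibrium always exists.
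\end{theorem}

\begin{proof}
Consider prices in the box whose sides are $[\underline p/2,\ \underline p+M/q_{\min}]$. Given $p$, let each buyer divide her available money in each market $\sigma$ among the options in proportion to
\[ \max\{0,\ (1+\eps/4)\cdot\mathrm{bpb}-\alpha_i^\sigma\}. \]
These weights sum to at least $\eps/4$, and the resulting plan satisfies Condition 1 with $\eps/4$. Let $F(p)_j^\sigma=\max\{\underline p/2,\ y_j^\sigma/q_j^\sigma\}$. This maps the box to itself and is computable in polynomial time, and its Lipschitz constant has polynomially many bits. For such maps, finding $p$ with $\|F(p)-p\|_\infty\le\xi$, for $\xi$ given in binary, is in PPAD \cite{Pap94, EY10}.

Take $\xi=\eps\underline p/20$. Then $y_j^\sigma\le2p_j^\sigma q_j^\sigma$, so all prices are at least $\underline p$ by Lemma \ref{lem.bounds}. Hence $F(p)_j^\sigma=y_j^\sigma/q_j^\sigma$, i.e., the prices $F(p)$ clear all markets exactly. They differ from $p$ by a relative error of at most $\eps/20$. Condition 1 therefore holds at $F(p)$ with the factor $(1+\eps/4)(1+\eps/20)/(1-\eps/20)\le1+\eps$.

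The box does not depend on $\eps$, so a limit point as $\eps\to0$ is an exact equilibrium.
\end{proof}

\begin{remark}
\label{rem.irrational}
Exact equilibria may be irrational, so no RCP captures them. Let $G_0=\{c\}$ and $G_1=\{a,Z\}$. Goods $c$ and $a$ have supply $1$, and a fair coin makes the supply $q$ of $Z$ either $1$ or $2$. Buyer 1 has budget $3/2$ and utility $4$ for $c$ and $a$. Buyer 2 has budget $1$ and utility $4$ for $a$ and $Z$. Prices are at most $5/2$, so there are no refunds.

If buyer 1 saves $s$, the price of $a$ is $\max\{s,(1+s)/(1+q)\}$. In equilibrium $0<s<3/2$, so $1/(3/2-s)$ equals the expected reciprocal of this price. The first quantity increases with $s$ and the second decreases. The unique solution is $s=(3+\sqrt{129})/20$.
\end{remark}

\section{A Convex Program for Two Rounds}
\label{sec.CP}

Let the spread be at most $\eta\le1$, and put $\kappa=\eta^2/16$. Consider the following program over all plans that spend only on desired goods.
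\begin{equation}
\label{eq.CP}
\max\quad \Psi(f)=\kappa\sum_{i}s_i+\sum_{\sigma\in\Omega\cup\{0\}}\pi_\sigma\Bigl(\sum_{i,j}f_{ij}^\sigma\ln u_{ij}-\sum_j y_j^\sigma\Bigl(\ln\frac{y_j^\sigma}{q_j^\sigma}-1\Bigr)\Bigr).
\end{equation}
The objective is concave and the feasible region is a polytope. Let $f$ be optimal. Every $y_j^\sigma$ is positive, because some plan has this property and $-y\ln y$ has infinite slope at $0$. Define the prices $p_j^\sigma=y_j^\sigma/q_j^\sigma$, and at these prices let
\[ \widetilde V_i=\exp\Bigl(\kappa+\sum_{\sigma\in\Omega}\pi_\sigma\ln\alpha_i^\sigma\Bigr),\qquad \widetilde\alpha_i=\max\Bigl\{\widetilde V_i,\ \max_{j\in G_0}\frac{u_{ij}}{p_j^0}\Bigr\}. \]
The {\em loss} of an option in market $\sigma\in\Omega$ is $\ln(\alpha_i^\sigma/\mathrm{bpb})$. In market $0$, the loss of a good is $\ln(\widetilde\alpha_i/\mathrm{bpb})$ and the loss of saving is $\ln(\widetilde\alpha_i/\widetilde V_i)$. All losses are nonnegative. For a plan $\hat f$, let $\loss(\hat f)$ be the sum, over buyers, markets $\sigma$ and options, of $\pi_\sigma$ times the money on the option times its loss.

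\begin{lemma}
\label{lem.opt}
The optimal plan $f$ uses only options of zero loss. Every feasible plan $\hat f$ satisfies
\[ \Psi(f)-\Psi(\hat f)\ \ge\ \loss(\hat f)+\sum_{\sigma,j}\pi_\sigma\frac{(\hat y_j^\sigma-y_j^\sigma)^2}{2M}. \]
\end{lemma}

\begin{proof}
The budget equations give
\[ \kappa\sum_i\hat s_i+\sum_{\sigma,i,j}\pi_\sigma\hat f_{ij}^\sigma\ln\frac{u_{ij}}{p_j^\sigma}=\sum_i m_i\ln\widetilde\alpha_i-\loss(\hat f). \]
Hence, for a constant $C$ independent of $\hat f$,
\[ \Psi(\hat f)=C-\loss(\hat f)-\sum_{\sigma,j}\pi_\sigma\Bigl(\hat y_j^\sigma\ln\frac{\hat y_j^\sigma}{y_j^\sigma}-\hat y_j^\sigma+y_j^\sigma\Bigr). \]
The last sum and its gradient vanish at $\hat f=f$. Therefore $f$ minimizes the linear function $\loss$. The minimum is $0$, since each buyer has an option of zero loss in each market. Finally, each term in parentheses has second derivative $1/\hat y_j^\sigma\ge1/M$.
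\end{proof}

\begin{lemma}
\label{lem.stable}
For all $j\in G_1$ and $\sigma,\sigma'\in\Omega$, we have $p_j^\sigma\le(1+\eta)\,p_j^{\sigma'}$.
\end{lemma}

\begin{proof}
Suppose the set $S$ of goods violating the inequality is nonempty. Let buyer $i$ spend on $j\in S$ in scenario $\sigma$. By Lemma \ref{lem.opt}, $u_{ij}/p_j^\sigma=\alpha_i^\sigma$. So in scenario $\sigma'$ the bpb of $j$ exceeds $(1+\eta)\alpha_i^\sigma$, whereas the refund and the goods outside $S$ have bpb at most $(1+\eta)\alpha_i^\sigma$. Hence $i$ spends all her savings on $S$ in scenario $\sigma'$. Summing over such buyers,
\[ \sum_{j\in S}p_j^{\sigma'}q_j^{\sigma'}\ \ge\ \sum_{j\in S}p_j^\sigma q_j^\sigma\ >\ \sum_{j\in S}p_j^{\sigma'}(1+\eta)q_j^\sigma\ \ge\ \sum_{j\in S}p_j^{\sigma'}q_j^{\sigma'}, \]
a contradiction.
\end{proof}

\begin{theorem}
\label{thm.CP}
If the spread is at most $\eta\le1$, an optimal solution of program (\ref{eq.CP}), with prices $p_j^\sigma=y_j^\sigma/q_j^\sigma$, is an $(e^{\eta^2/16}-1,\ 0)$-equilibrium.
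\end{theorem}

\begin{proof}
Markets clear by the choice of prices, and second-round spending is optimal by Lemma \ref{lem.opt}.

Hoeffding's lemma \cite{Hoe63} states that $\ln\mathbb E\,e^X\le\mathbb EX+h^2/8$ if $X$ takes values in an interval of length $h$. By Lemma \ref{lem.stable}, it applies to $X=\ln\alpha_i^\sigma$ with $h=\ln(1+\eta)\le\eta$. Together with Jensen's inequality, this gives
\[ 0\ \le\ \ln V_i-\sum_{\sigma\in\Omega}\pi_\sigma\ln\alpha_i^\sigma\ \le\ 2\kappa, \]
i.e., $e^{-\kappa}\le V_i/\widetilde V_i\le e^\kappa$. By Lemma \ref{lem.opt}, first-round choices are optimal when saving is valued at $\widetilde V_i$. Hence they are within a factor $e^\kappa$ of optimal when it is valued at $V_i$.
\end{proof}

\section{Efficient Algorithms for Two Rounds}
\label{sec.alg}

\begin{theorem}
\label{thm.alg}
Given a rational $\eta\in(0,1]$ and a two-round Arctic Auction of spread at most $\eta$, both an $(\eta^2/15,\ 0)$-equilibrium and a $(0,\eta)$-equilibrium can be computed in polynomial time.
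\end{theorem}

\begin{proof}
{\bf 1). Exact clearing:}
Let $0<\xi\le m_{\min}/N^2$. The ellipsoid method \cite{GLS88} finds a rational feasible plan $\hat f$ with $\Psi(\hat f)\ge\Psi(f)-\xi^2$, in time polynomial in the input size and $\log(1/\xi)$. Modify this plan for each buyer as follows.
\begin{enumerate}
\item In market $0$, move the money from every option that has less than $N\xi$ to the option that has the most.
\item Rescale her second-round amounts to her new savings. If these savings are positive, then in each scenario move the money from every option that had less than $\xi$ in $\hat f$ to the option that had the most.
\end{enumerate}
Then set each price to the money spent on the good divided by its supply. All markets now clear exactly.

Every option still in use had at least $\xi$ money in $\hat f$. By Lemma \ref{lem.opt}, its loss at the optimal prices $p$ is at most $\xi/\pi_{\min}$. The same lemma gives $|\hat y_j^\sigma-y_j^\sigma|\le\xi\sqrt{2M/\pi_{\min}}$, and the modification changes $\hat y_j^\sigma$ by $O(|B|N^2\xi)$. By Theorem \ref{thm.CP} and Lemma \ref{lem.bounds}, $y_j^\sigma\ge\underline p\,q_{\min}$.

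We can therefore choose $\xi$ with polynomially many bits so that these losses, and the relative errors of the new prices, are all at most $10^{-4}\eta^2$. As in Theorem \ref{thm.CP}, Condition 1 then holds with a factor of at most $e^\kappa(1+10^{-3}\eta^2)$. Since $e^\kappa\le1+0.065\eta^2$, this is at most $1+\eta^2/15$.

{\bf 2). Optimal spending:}
Fix a scenario $\sigma'$. Solve the one-round Arctic Auction on $G_0\cup G_1$ with supplies $q^0$ and $q^{\sigma'}$, using \cite{Vaz25} or \cite{GTV26}, and use its prices and spending in every scenario. Then $V_i=\alpha_i^\sigma$ for all $\sigma\in\Omega$, so every dollar is spent optimally. In scenario $\sigma$ we have $y_j^\sigma/(p_j^\sigma q_j^\sigma)=q_j^{\sigma'}/q_j^\sigma\in[1-\eta,1+\eta]$.
\end{proof}

\section{A Reduction Using One Coin Toss}
\label{sec.reduction}

\subsection{Threshold Networks}

An instance of {\em Pure-Circuit} consists of nodes and gates, each node being the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following conditions. The values $0$ and $1$ are called {\em pure}.
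\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM24a}. We may assume that each node is an input of at most one gate. Indeed, a tree of PURIFY gates copies pure values, and a gate remains satisfied when one of its inputs is changed to $\bot$.

\begin{definition}
\label{def.network}
A {\em threshold network} is a directed graph with in-degrees $1$ or $2$ and out-degrees at most $2$, in which every arc $(u,v)$ has a threshold $t_{uv}\in\{1/3,1/2,2/3\}$. A {\em solution} assigns a real number $z_v$ to every node $v$ so that:
\begin{enumerate}
\item If $z_u\ge t_{uv}+1/10$ for all arcs $(u,v)$ entering $v$, then $z_v\le1/10$.
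\item If $z_u\le t_{uv}-1/10$ for some arc $(u,v)$ entering $v$, then $z_v\ge9/10$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem.network}
Finding a solution of a threshold network is PPAD-hard.
\end{lemma}

\begin{proof}
Read $z\le1/10$ as $1$, $z\ge9/10$ as $0$, and any other number as $\bot$. A NOR gate is implemented by arcs of threshold $1/2$ from its inputs to its output.

For a PURIFY gate with input $u$ and outputs $v,v'$, introduce a path of two arcs from $u$ to each output. The first arc has threshold $1/3$ on the path to $v$ and $2/3$ on the path to $v'$. The second arcs have threshold $1/2$. A pure input is negated twice on each path. Moreover, $v$ is pure if $z_u\ge1/2$, and $v'$ is pure if $z_u\le1/2$.
\end{proof}

\subsection{Goods and Buyers}
\label{sec.goods}

Fix a rational $\eta\in(0,10^{-3}]$ and define
\[ \rho=1+\eta,\qquad \beta=\eta/20,\qquad \nu=1+\beta,\qquad w=10^{-5}\eta,\qquad \delta=10^{-7}\eta,\qquad \eps=10^{-9}\eta^2, \]
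\[ \lambda=1+\frac\eta3,\qquad \lambda'=1+\frac{2\eta}3,\qquad \theta=\frac{\lambda}{1+\lambda},\qquad \tau=\frac{\lambda'}{1+\lambda'}-\theta. \]
Then $1/2<\theta<0.51$ and $\eta/13\le\tau\le\eta/12$.

There are two equally likely scenarios, {\em tails} $T$ and {\em heads} $H$. One second-round good $Z$ has supply $Q$ on tails and $\rho Q$ on heads, where $Q$ is specified below. All other goods are called {\em signal goods} and always have supply $1$. Each signal good $j$ has a {\em nominal price} $P_j$.

A signal good is a first-round good, a {\em tail good} or a {\em head good}. The last two kinds are second-round goods and are on sale in both scenarios. One good of each kind is an {\em anchor}; the anchors are denoted by $c_*$, $a_*$ and $b_*$, respectively.

There are four kinds of buyers. Utilities that are not listed are zero.

{\bf Savers:} A saver $i$ is {\em attached} to a triple $(c;a,b)$, consisting of a first-round good, a tail good and a head good. She has a {\em ratio} $\lambda_i\in\{\lambda,\lambda'\}$ and a {\em bias} $h_i\ge0$. With $W_i=\nu(1+\lambda_i)/2$, her utilities are
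\[ u_{ic}=\frac{W_iP_c}{1+h_i},\qquad u_{ia}=\nu P_a,\qquad u_{ib}=\nu\lambda_iP_b,\qquad u_{iZ}=\lambda_i. \]

{\bf Floor buyers:} Each tail good $a$ has a buyer with budget $2P_a$ and utility $P_a/\nu$ for $a$. Each head good $b$ has a buyer with budget $2P_b$, utility $2P_b/\nu$ for $b$, and utility $2$ for $Z$. This includes the anchors $a_*$ and $b_*$.

{\bf Anchor buyers:} The nominal price of each anchor is twice the total budget of all savers. Each anchor $j$ has an additional buyer with budget $2P_j$ and utility $P_j$ for $j$.

{\bf The rich buyer:} Let $Q$ be the total budget of all the buyers above, divided by $\delta$. One last buyer has budget $\rho Q$ and utility $4$ for $Z$.

\subsection{Description of the Modules}
\label{sec.modules}

Let $L$ be the least integer with $2^L\tau\ge100$, and let $g=2^L\tau<200$. For $0\le l\le L$, let
\[ R_l=\tfrac12\,(2\rho^4)^{-l}. \]
We have $2^L\le2600/\eta$. Since $\eta\le10^{-3}$, this gives $\rho^{4L+2}\le2$, and hence
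\begin{equation}
\label{eq.load}
R_L/\rho^2\ \ge\ \eta/10400\ \ge\ 2w.
\end{equation}

Each node of the threshold network gets its own {\em module}. A module has first-round goods $c_l$, tail goods $a_l$ and head goods $b_l$, for $0\le l\le L$. Their nominal prices are
\[ P_{c_l}=R_l/\rho\quad(l\ge0),\qquad P_{a_0}=P_{b_0}=1,\qquad P_{a_l}=P_{b_l}=\rho R_l\quad(l\ge1). \]
It has the following savers, all with bias $0$. The last three rows are repeated for $1\le l\le L$.

\begin{center}
\begin{tabular}{l|l|c|c}
Saver & Attached to & Ratio & Budget \\ \hline
balancer & $(c_*;\ a_0,\ b_0)$ & $\lambda$ & $2$ \\
sensor & $(c_0;\ a_0,\ b_0)$ & $\lambda'$ & $R_0$ \\
tail doubler $l$ & $(c_{l-1};\ a_l,\ b_*)$ & $\lambda$ & $\rho^2R_l$ \\
head doubler $l$ & $(c_{l-1};\ a_*,\ b_l)$ & $\lambda$ & $\rho^2R_l$ \\
adder $l$ & $(c_l;\ a_l,\ b_l)$ & $\lambda$ & $R_l$
\end{tabular}
\end{center}

Finally, each arc $(u,v)$ gets a saver called a {\em reader}. She is attached to good $c_L$ of module $u$, good $a_0$ of module $v$, and $b_*$. She has ratio $\lambda$, budget $w$ and bias $t_{uv}\,gw$.

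The auction has spread $\eta$. It can be written down in time polynomial in the size of the network and the bit length of $\eta$.

\section{Proof of Hardness}
\label{sec.proof}

Fix any $(\eps,\delta)$-equilibrium of this auction. The {\em own market} of a signal good is $0$, $T$ or $H$, according to its kind. Let $p_j$ be the price of signal good $j$ in its own market, and define its {\em signal} to be
\[ x_j=P_j/p_j-1. \]
Thus a positive signal means that the good is cheap. For a first-round good $j$, let $\mu_j$ be the total first-round spending of the savers attached to $j$. For a tail or head good $j$, let $\mu_j$ be their total savings. The {\em forecast} of a saver $i$ attached to $(c;a,b)$ is
\[ \varphi_i=\frac{x_a+\lambda_ix_b}{1+\lambda_i}. \]

\begin{lemma}
\label{lem.second}
The following hold.
\begin{enumerate}
\item Every tail or head good has $|x_j|\le2\beta$, and every saver satisfies
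\[ W_i(1+\varphi_i)\ \le\ V_i\ \le\ (1+\eps)\,W_i(1+\varphi_i). \]
\item Let $j$ be a signal good other than an anchor. If $x_j>-\beta/2$, then $(1+\delta)p_j\ge\mu_j$. If $x_j<\beta/2$, then $(1-\delta)p_j\le\mu_j$.
\item Every anchor has $|x_j|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Buyers who desire no first-round good save their whole budgets.

{\bf The price of $Z$:} At most $(1+\delta)\rho Q$ is spent on $Z$, so its price is below $2$ and the rich buyer spends everything on it. Therefore
\[ \frac1{1+\delta}\ \le\ p_Z^H\ \le\ 1+3\delta,\qquad \frac{\rho}{1+\delta}\ \le\ p_Z^T\ \le\ \rho(1+3\delta). \]

{\bf Floors:} For every tail good $a$, head good $b$ and $\sigma\in\{T,H\}$,
\begin{equation}
\label{eq.floor}
P_a/p_a^\sigma\le\nu(1+\eps),\qquad P_b/p_b^\sigma\le\nu(1+\eps)/p_Z^\sigma.
\end{equation}
Indeed, if one of these bounds failed for good $j$, its floor buyer would spend all of $2P_j$ on it. Its price would then be at least $2P_j/(1+\delta)$, which satisfies the bound. Conversely, a floor buyer buys her good in its own market only if $1+x_j\ge\nu/((1+\eps)(1+3\delta))$, and hence only if $x_j\ge\beta/2$.

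{\bf Options of savers:} Let $i$ be attached to $(c;a,b)$. On tails, by (\ref{eq.floor}), both $b$ and $Z$ have bpb at most
\[ \nu^2\lambda'(1+\eps)(1+\delta)/\rho\ <\ 1-\eta/5. \]
So she uses only $a$ and the refund. On heads, both $a$ and the refund have bpb at most $\nu^2(1+\eps)\le1+\eta/9$, whereas $Z$ has bpb at least $\lambda/(1+3\delta)\ge1+\eta/4$. So she uses only $b$ and $Z$. Moreover,
\begin{equation}
\label{eq.alpha}
\alpha_i^T=\max\{1,\ \nu(1+x_a)\},\qquad \alpha_i^H=\lambda_i\max\{1/p_Z^H,\ \nu(1+x_b)\}.
\end{equation}

{\bf Statement 1:} Someone buys the tail good $a$ on tails, and nobody's utility for it exceeds $\nu P_a$. Comparing with the refund gives
\[ (1+\eps)\,\nu(1+x_a)\ge1. \]
Someone buys the head good $b$ on heads. If this is a saver or the floor buyer, comparing with $Z$ gives
\[ (1+\eps)\,\nu(1+x_b)\ge1/p_Z^H. \]
If it is an anchor buyer, the same inequality follows by comparing with the refund, since $\nu\ge1/p_Z^H$.

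These two inequalities and (\ref{eq.floor}) give $|x_a|,|x_b|\le2\beta$. They also show that each maximum in (\ref{eq.alpha}) is at most $1+\eps$ times its second term. The bounds on $V_i$ follow, because
\[ \tfrac12\nu(1+x_a)+\tfrac12\nu\lambda_i(1+x_b)=W_i(1+\varphi_i). \]

{\bf Statement 2:} If $j$ is a first-round good, the money spent on it is exactly $\mu_j$. Let $j$ be a tail or head good, and consider its own market. If $x_j>-\beta/2$, then $\nu(1+x_j)>(1+\eps)(1+\delta)$. By (\ref{eq.alpha}), the attached savers then spend all their savings on $j$, so it receives at least $\mu_j$. If $x_j<\beta/2$, the floor buyer does not buy $j$, so it receives at most $\mu_j$. Now apply Condition 2 of Definition \ref{def.eq}.

{\bf Statement 3:} The best alternative of an anchor buyer to her anchor $j$ has bpb exactly $1$. If $1+x_j>1+\eps$, she spends $2P_j$ on $j$, which forces $x_j<0$. If $1+x_j<1/(1+\eps)$, only savers buy $j$. They spend at most $P_j/2$, which forces $x_j>0$. Both cases are contradictory.
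\end{proof}

\begin{lemma}
\label{lem.rules}
The following hold.
\begin{enumerate}
\item Let $j$ be a signal good other than an anchor. If $\mu_j\ge\rho P_j$, then $x_j\le-\beta/2$. If $\mu_j\le P_j/\rho$, then $x_j\ge\beta/2$.
\item Let saver $i$ have first-round good $c$, and put $\hat x=(x_c-h_i)/(1+h_i)$. If $\hat x>\varphi_i+3\eps$, she saves nothing. If $\hat x<\varphi_i-3\eps$, she saves everything.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Statement 1:} If $\mu_j\ge\rho P_j$ and $x_j>-\beta/2$, Lemma \ref{lem.second}(2) gives $1+x_j\le(1+\delta)/\rho<1-\beta/2$, a contradiction. If $\mu_j\le P_j/\rho$ and $x_j<\beta/2$, it gives $1+x_j\ge\rho(1-\delta)>1+\beta/2$, again a contradiction.

{\bf Statement 2:} The bpb of $c$ is $W_i(1+\hat x)$. Compare it with the bounds on $V_i$ in Lemma \ref{lem.second}(1), using $|\varphi_i|\le2\beta$.
\end{proof}

In particular, a saver of bias $0$ who saves some but not all of her budget has $|x_c-\varphi_i|\le3\eps$. We will show that every saver inside a module is in this position. Fix a module $v$, and let $k_v\in[0,2w]$ be the total savings of the readers of the arcs entering $v$. Let
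\[ d=x_{b_0}-x_{a_0}. \]

\begin{lemma}
\label{lem.input}
{\bf (The Input of a Module)}
The forecast $\varphi$ of the balancer satisfies $|\varphi|\le4\eps$. Moreover, $|d-k_v|\le w/20$ and $|x_{a_0}|\le1.1w$.
\end{lemma}

\begin{proof}
Write $a=a_0$ and $b=b_0$, so that $\varphi=(1-\theta)x_a+\theta x_b$ and $\mu_a=\mu_b+k_v$.

If the balancer saves everything, then $\mu_a,\mu_b\ge2$, so $\varphi\le-\beta/2$ by Lemma \ref{lem.rules}(1). If she saves nothing, then $\mu_a,\mu_b\le1/2+2w$, so $\varphi\ge\beta/2$. Since $|x_{c_*}|\le\eps$, both cases contradict Lemma \ref{lem.rules}(2). Hence $|\varphi-x_{c_*}|\le3\eps$ and $|\varphi|\le4\eps$.

Next we claim that $|x_a|,|x_b|<\beta/2$. Otherwise, since $|\varphi|\le4\eps$, the two signals have opposite signs and differ by at least $\beta/2$. Name the two goods $j$ and $j'$ so that $x_j>0>x_{j'}$. By Lemma \ref{lem.second}(2),
\[ (1-\delta)p_{j'}\ \le\ \mu_{j'}\ \le\ \mu_j+2w\ \le\ (1+\delta)p_j+2w, \]
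so $p_{j'}-p_j\le2w+3\delta$. But $p_{j'}-p_j=(x_j-x_{j'})\,p_jp_{j'}\ge\beta/3$. This proves the claim.

Both parts of Lemma \ref{lem.second}(2) now apply to both goods, giving $|p_a-p_b-k_v|\le3\delta$. Since $d=(p_a-p_b)(1+x_a)(1+x_b)$,
\[ |d-k_v|\ \le\ 3\delta(1+2\beta)+4\beta w\ \le\ w/20. \]
Finally, $x_a=\varphi-\theta d$ and $|d|\le2.05w$, so $|x_a|\le1.1w$.
\end{proof}

\begin{lemma}
\label{lem.amplifier}
{\bf (The Output of a Module)}
The number $z_v=x_{c_L}/(gw)$ satisfies $|z_v-k_v/w|\le1/10$.
\end{lemma}

\begin{proof}
Call the sensor the {\em driver} of $c_0$, and call adder $l$ the driver of $c_l$. We first show:
\begin{quote}
$(*)$ If the forecast $\varphi_i$ of the driver of $c_l$ has $|\varphi_i|\le\beta/3$, then $|x_{c_l}-\varphi_i|\le3\eps$.
\end{quote}
The driver has budget $R_l=\rho P_{c_l}$. The other savers attached to $c_l$ have total budget at most $P_{c_l}/\rho$. For $l<L$ this is because $2\rho^2R_{l+1}=R_l/\rho^2$, and for $l=L$ it follows from (\ref{eq.load}). By Lemma \ref{lem.rules}(1), $x_{c_l}\le-\beta/2$ if the driver saves nothing, and $x_{c_l}\ge\beta/2$ if she saves everything. Both cases contradict Lemma \ref{lem.rules}(2), which proves $(*)$.

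We now prove by induction on $l$ that
\begin{equation}
\label{eq.induct}
|x_{c_l}-2^l\tau d|\ \le\ (18\cdot2^l-11)\,\eps.
\end{equation}
Note that $18\eps\le\tau w/20$ and $|d|\le2.05w$. Hence (\ref{eq.induct}) implies
\begin{equation}
\label{eq.small}
|x_{c_l}|\ \le\ 2.1\,gw\ \le\ \beta/8.
\end{equation}

{\bf Base case:} The forecast of the sensor equals that of the balancer plus $\tau d$. By Lemma \ref{lem.input}, it is within $4\eps$ of $\tau d$. So $(*)$ gives $|x_{c_0}-\tau d|\le7\eps$.

{\bf Induction step:} Let $l\ge1$. The savers attached to $a_l$ are tail doubler $l$, with budget $\rho P_{a_l}$, and adder $l$, with budget $P_{a_l}/\rho$. The forecast of the doubler is $(1-\theta)x_{a_l}+\theta x_{b_*}$. By Lemma \ref{lem.rules}(1), it is below $-\beta/5$ if she saves everything, and above $\beta/5$ if she saves nothing. By (\ref{eq.small}) for $l-1$, both cases contradict Lemma \ref{lem.rules}(2). The same argument applies to the head doubler. Using Lemma \ref{lem.second}(3), we get
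\[ |(1-\theta)x_{a_l}-x_{c_{l-1}}|\le4\eps,\qquad |\theta x_{b_l}-x_{c_{l-1}}|\le4\eps. \]
Therefore the forecast of adder $l$, which is $(1-\theta)x_{a_l}+\theta x_{b_l}$, is within $8\eps$ of $2x_{c_{l-1}}$. Its absolute value is at most $\beta/4+8\eps\le\beta/3$. So $(*)$ gives $|x_{c_l}-2x_{c_{l-1}}|\le11\eps$, and (\ref{eq.induct}) follows.

For $l=L$, dividing (\ref{eq.induct}) by $gw=2^L\tau w$ gives $|z_v-d/w|\le1/20$. Lemma \ref{lem.input} completes the proof.
\end{proof}

\begin{theorem}
\label{thm.hard}
{\bf (Hardness)}
Let $\gamma=10^{-15}$. For all rationals $\eta\in(0,1]$, $\eps\in(0,\gamma\eta^2]$ and $\delta\in[0,\gamma\eta]$, finding an $(\eps,\delta)$-equilibrium of a two-round Arctic Auction of spread at most $\eta$ is PPAD-complete. This holds even if there are two equally likely scenarios that differ only in the supply of one good.
\end{theorem}

\begin{proof}
Membership in PPAD follows from Theorem \ref{thm.member}.

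For hardness, first take the parameters of Section \ref{sec.goods}. We show that the numbers $z_v$ of Lemma \ref{lem.amplifier} solve the threshold network. Consider the reader $i$ of an arc $(u,v)$. By Lemma \ref{lem.input} and Lemma \ref{lem.second}(3), $|\varphi_i|\le w$. The quantity $\hat x$ of Lemma \ref{lem.rules}(2) is
\[ \hat x=\frac{(z_u-t_{uv})\,gw}{1+t_{uv}\,gw}. \]
If $z_u\ge t_{uv}+1/10$, then $\hat x\ge9w$ and she saves nothing. If $z_u\le t_{uv}-1/10$, then $\hat x\le-9w$ and she saves $w$.

So under the hypothesis of Condition 1 of Definition \ref{def.network} we have $k_v=0$, and under that of Condition 2 we have $k_v\ge w$. Lemma \ref{lem.amplifier} gives $z_v\le1/10$ and $z_v\ge9/10$, respectively. By Lemma \ref{lem.network}, finding a $(10^{-9}\eta^2,\ 10^{-7}\eta)$-equilibrium is PPAD-hard whenever $\eta\le10^{-3}$.

For an arbitrary $\eta\in(0,1]$, apply this construction with $\eta/1000$. Its spread is at most $\eta$, and it tolerates the errors $10^{-15}\eta^2$ and $10^{-10}\eta$.
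\end{proof}

\section{Two-Round Linear Fisher Markets}
\label{sec.Fisher}

\begin{definition}
A {\em two-round linear Fisher market} is defined as in Section \ref{sec.prelim}, except that the second round has no refund option. We assume that every buyer desires some second-round good.
\end{definition}

\begin{theorem}
\label{thm.Fisher}
Let $\eta\in(0,1]$ be rational, and consider two-round linear Fisher markets of spread at most $\eta$. An $(\eta^2/15,\ 0)$-equilibrium can be computed in polynomial time. For rationals $\eps\in(0,\gamma\eta^2/5]$ and $\delta\in[0,\gamma\eta^2/5]$, finding an $(\eps,\delta)$-equilibrium is PPAD-complete, even with two equally likely scenarios that differ only in the supply of one good.
\end{theorem}

\begin{proof}
Scale the utilities so that $u_{\min}>2M/q_{\min}$. This does not affect the equilibria of the Fisher market. Now regard it as an Arctic Auction. Under exact clearing, prices are at most $M/q_{\min}$, so every buyer has a good of bpb greater than $2$ in every scenario. For $\eps\le1$, an $(\eps,0)$-equilibrium of the auction therefore has no refunds and is an $(\eps,0)$-equilibrium of the Fisher market. Theorems \ref{thm.alg} and \ref{thm.member} give the algorithm and membership in PPAD.

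For hardness it suffices to take $\eps=\delta=\gamma\eta^2/5$. Start from an auction of Theorem \ref{thm.hard}, with total budget $M$. Add a second-round good $Y$ with supply $M/\eps$ in both scenarios, for which every buyer has utility $1$. Add a buyer with budget $M/\eps$ who desires only $Y$, and remove the refund option.

In an $(\eps,\eps)$-equilibrium of this Fisher market, the price of $Y$ lies between $1/(1+\eps)$ and $(1+\eps)/(1-\eps)$ in both scenarios. Read the original buyers' spending on $Y$ as refunds. This multiplies the bpb of each option, including saving, by a factor in the same interval. Condition 1 of Definition \ref{def.eq} then holds in the auction with the factor $(1+\eps)^3/(1-\eps)\le1+5\eps$. Hence we have a $(\gamma\eta^2,\gamma\eta)$-equilibrium of the auction.
\end{proof}

\section{Discussion}
\label{sec.discussion}

The hardness comes from the requirement that a buyer carry the same amount of money into every scenario. Suppose the seller also accepts bets on the scenario at fair odds. A unit of good $j$ in scenario $\sigma$ then costs $\pi_\sigma p_j^\sigma$ today and has expected utility $\pi_\sigma u_{ij}$. The two rounds become one Arctic Auction on $G_0\cup(G_1\times\Omega)$, which has an RCP \cite{Vaz25} and a strongly polynomial algorithm \cite{GTV26}. Theorem \ref{thm.hard} thus gives a computational reason to sell all goods together, as the product-mix design does, or else to offer such bets.

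We have not optimized $\gamma$, and we do not know the exact constant in the threshold $\Theta(\eta^2)$. Two other questions remain open. The first is the best accuracy attainable for large spreads. The second is whether the quadratic bound survives with three or more rounds. Lemma \ref{lem.stable} does not apply there, because buyers reach different scenarios with different budgets.

\end{document}
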